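# Nearly Uniform Graph Attention is Bayes Optimal: The Critical Attention Intensity in Contextual Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2025) showed that graph attention can do worse than graph convolution on Contextual Stochastic Block Models (CSBMs), and left open the analysis of networks with attention at every layer. This paper determines how well such networks can perform and how much attention they need. We keep their minimal architecture, in which each node holds one number and each layer only takes weighted averages. We study graphs of large average degree $d$ in the regime where both structure noise and feature noise affect the limiting accuracy. First, we derive the exact limiting law of the features with attention at every layer. We then prove that attention alone is *Bayes optimal*: $O(\log(1/\varepsilon))$ layers with GATv2 scores of bounded size come within $\varepsilon$ of the best accuracy of any classifier. This is strictly better than every linear graph filter, whichever noise dominates. The attention intensity required is only $O(d^{-1/2})$, so all attention coefficients are asymptotically uniform. This order is sharp: with total intensity $o(d^{-1/2})$, no mechanism of any depth improves on the output signal-to-noise ratio of graph convolution. Finally, when size and intensity are unrestricted, we show that the maximum principle is the only limit on what the architecture can compute on connected graphs with distinct features.

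## 1 Introduction

A Graph Convolutional Network (GCN) averages the features in each neighborhood with fixed weights. A Graph Attention Network (GAT) lets these weights depend on the features (Veličković et al., 2018). The usual justification is that attention can suppress edges between different classes. On this view, attention is useful when the features identify such edges, and nearly uniform coefficients indicate that a GAT has fallen back to a GCN.

Ma et al. (2025) examined this view on the CSBM. They removed value matrices and hidden activations, so that any gain is due to the attention coefficients. For a mechanism that scores an edge by $\pm t$, where $t$ is the *attention intensity*, they found that attention helps when structure noise dominates and can hurt when feature noise dominates. Their analysis concerns one mechanism, and their deep classifier uses attention only in its last layer. They also set aside the regime in which both noises are strong. The underlying question therefore remains: **Over all mechanisms and all depths, how much can attention by itself improve node classification, and how intense must it be?**

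We answer this question in the regime they set aside. The answer rests on a scale of intensity at which no edge is suppressed. Averaging over $d$ neighbors shrinks the features by a factor of order $\sqrt d$. A relative change of order $d^{-1/2}$ in the coefficients is therefore as influential as the average itself. We show that it acts as a nonlinear residual connection of arbitrary shape. This lets a single scalar carry both the memory and the messages of an optimal inference algorithm.

**Main Contributions**

- We derive the exact limit of a multi-layer GAT with attention of intensity $O(d^{-1/2})$ at every layer (Theorem 1). At this scale, even the mechanism of Ma et al. improves on the GCN of the same depth, for all values of the two noise parameters (Corollary 1).
- Our main result is that these GATs attain the Bayes-optimal accuracy and output signal-to-noise ratio (SNR) up to any $\varepsilon>0$. Their depth and number of parameters do not depend on the size or degree of the graph (Theorem 2).
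- We prove a matching lower bound. With total intensity $o(d^{-1/2})$, no mechanism of any depth has a better output SNR than the best GCN (Theorem 3).
- We characterize the maps that unrestricted attention can approximate (Theorem 4). Under the density assumption of Ma et al., it follows that attention alone achieves perfect node classification whenever any classifier does.

### 1.1 Related Works

The closest works are Fountoulakis et al. (2023), Javaloy et al. (2023) and Ma et al. (2025). Fountoulakis et al. analyze one attention layer. They prove that no mechanism separates intra-class from inter-class edges when the features are noisy, and that the original GAT then has close to uniform coefficients. Javaloy et al. compute attention from convolved features. More recently, Ma et al. (2026) study learnable temperature and gating, Ayday et al. (2026) study Gaussian process limits of graph attention, and Laha et al. (2026) separate attention from neighborhood averaging in a regression problem on geometric graphs. To our knowledge, neither the optimal accuracy of multi-layer attention nor the intensity it requires was known.

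Repeated linear convolutions on the CSBM are analyzed by Wu et al. (2023a), Wang et al. (2024) and, with methods from statistical physics, Duranthon and Zdeborová (2025). Wei et al. (2022), Baranwal et al. (2023) and Baranwal (2026) study architectures derived from Bayesian inference. These apply nonlinear maps to the messages and keep access to the input features, and our architecture does neither. Wu et al. (2023b) prove that attention with bounded scores over-smooths exponentially fast. Our optimal networks smooth at the same order as a GCN.

The formula for the Bayes limit and the algorithm we emulate come from community detection. We follow Mossel and Xu (2016) and Deshpande et al. (2015), and include a proof for Gaussian features. We use the state evolution of approximate message passing (Bayati and Montanari, 2011; Bayati et al., 2015) and the change of variables of Celentano et al. (2020). Storing a quantized state in one number is a device from approximation theory (Yun et al., 2020; Park et al., 2021). Theorem 4 also uses distinct features as node identifiers (Loukas, 2020) and one-dimensional color refinement (Bravo et al., 2024).

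## 2 Preliminaries and Problem Setup

**Notations:** For $v,w\in\mathbb R^n$, let $\langle v,w\rangle=\frac1n\sum_i v_iw_i$, $\|v\|^2=\langle v,v\rangle$ and $\bar v=\langle \mathbf 1,v\rangle$. Functions act on vectors node by node. Limits are taken as $n\to\infty$, and w.h.p. means with probability $1-o(1)$. We write $v\approx w$ if $\|v-w\|\to0$ in probability.

We write $(v^1,\dots,v^k)\Rightarrow(V_1,\dots,V_k)$ if the empirical law of the rows converges in probability, in the 2-Wasserstein distance. Node averages then converge for every function of at most quadratic growth that is almost everywhere continuous under the limit law. The $L^2$ norm of a random variable is $\|\cdot\|_2$. The variable $\xi$ is standard Gaussian, with distribution function $\Phi$.

### 2.1 Contextual Stochastic Block Model (CSBM)

We use the CSBM (Deshpande et al., 2018) with scalar features. The labels $y_1,\dots,y_n$ are independent and uniform on $\{\pm1\}$. Given the labels, distinct nodes are joined independently, with probability $p$ if their labels agree and $q$ otherwise. The adjacency matrix is $A$. The features $X_i\sim N(\mu y_i,\sigma^2)$ are independent of each other and of $A$ given the labels. We normalize $\sigma=1$ and put $d=n(p+q)/2$.

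### 2.2 Graph Convolution and Graph Attention Mechanism

Let $\mathcal N_i$ consist of $i$ and its neighbors. An $L$-layer GAT with scores $\Psi_0,\dots,\Psi_{L-1}:\mathbb R^2\to\mathbb R$ starts from $X^0=X$ and computes

$$X_i^{l+1}=\sum_{j\in\mathcal N_i}c^l_{ij}X^l_j,\qquad c^l_{ij}=\frac{\exp\Psi_l(X^l_i,X^l_j)}{\sum_{k\in\mathcal N_i}\exp\Psi_l(X^l_i,X^l_k)}.\tag{1}$$

It predicts $\operatorname{sgn}(X_i^L)$. The *intensity* of layer $l$ is $t_l=\sup|\Psi_l|$, and the *total intensity* is $T=\sum_l t_l$.

Zero scores give the GCN $X^L=P^LX$, where $P_{ij}=\mathbf 1\{j\in\mathcal N_i\}/|\mathcal N_i|$. The *sign mechanism* of Ma et al. has $\Psi(a,b)=t$ if $ab\ge0$ and $-t$ otherwise. A *GATv2 score* (Brody et al., 2022, with biases) is a finite sum $\sum_k r_k\operatorname{LeakyReLU}(u_ka+v_kb+w_k)$.

### 2.3 Accuracy and Output SNR

For $v\in\mathbb R^n$, let $\operatorname{Acc}(v)$ be the fraction of nodes with $\operatorname{sgn}(v_i)=y_i$. Perfect node classification means that $\operatorname{Acc}=1$ w.h.p.

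Let $R(v)$ be the squared empirical correlation between $v$ and $y$, with $R(v)=0$ for constant $v$. Up to a factor tending to one, $\sqrt{R/(1-R)}$ is half the gap between the class means divided by the within-class standard deviation. This is the output SNR by which Ma et al. judge a layer, so comparing values of $R$ compares output SNRs.

## 3 Main Results

Section 3.1 describes the features under attention at every layer. Section 3.2 proves Bayes optimality, and Section 3.3 shows that the intensity used is of the smallest possible order. Section 3.4 treats unrestricted networks.

We measure noise as Ma et al. do, and add one normalization:

$$s=\frac\mu\sigma,\qquad \mathcal F_{\rm noise}=\frac1s,\qquad \mathcal S_{\rm noise}=\frac{p+q}{p-q},\qquad \nu=\frac{\sqrt d}{\mathcal S_{\rm noise}}.$$

**Assumption 1.** The numbers $s,\nu\in(0,\infty)$ are fixed, $d=\Omega(\log^2 n)$, and $d=n^{o(1)}$.

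This assumption is in force everywhere except in Section 3.4 and Appendix H. Under it, the best accuracy lies strictly between $1/2$ and $1$ and depends on both noises. We write

$$B=d^{-1/2}\Big(A-\frac dn\mathbf 1\mathbf 1^{\top}\Big).$$

### 3.1 How Do Features Evolve with Attention at Every Layer?

**Definition 1.** A *profile* is a bounded Borel function $\psi:\mathbb R^2\to\mathbb R$ that is continuous almost everywhere and satisfies $\psi(-a,-b)=\psi(a,b)$. Given profiles $\psi_0,\dots,\psi_{L-1}$ that do not depend on $n$ or $d$, the corresponding *critical GAT* has scores

$$\Psi_l(a,b)=d^{-1/2}\,\psi_l\big(d^{l/2}a,\;d^{l/2}b\big).$$

Its rescaled features are $x^l=d^{l/2}X^l$.

A critical GAT has $T=O(d^{-1/2})$, and each of its coefficients equals $(1+O(d^{-1/2}))/|\mathcal N_i|$. The sign mechanism with $t_l=\tau_l/\sqrt d$ is an example.

Let $Y$ be uniform on $\{\pm1\}$ and independent of $\xi$. Put $F_0=sY+\xi$, and define

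$$g_l(a)=\mathbb E[\psi_l(a,F_l)F_l],\qquad F_{l+1}=\nu\,\mathbb E[YF_l]\,Y+G_{l+1}+\sum_{k=1}^{l}b_{lk}F_{k-1}+g_l(F_l).\tag{2}$$

Here $G_1,G_2,\dots$ are centered jointly Gaussian variables, independent of $(Y,F_0)$, with $\mathbb E[G_{k+1}G_{l+1}]=\mathbb E[F_kF_l]$. The numbers $b_{l1},\dots,b_{ll}$ are the coefficients of the least-squares regression of $F_l$ on $G_1,\dots,G_l$. We call $g_l$ the *response* of the profile $\psi_l$.

**Theorem 1.** *The recursion (2) is well defined, and each $F_l$ is symmetric and has a density. Every critical GAT satisfies*

$$x^{l+1}\approx Bx^l+g_l(x^l)\quad(0\le l<L),\qquad (y,x^0,\dots,x^L)\Rightarrow(Y,F_0,\dots,F_L).$$

The term $Bx^l$ is the convolution. Attention adds a function of the node's own feature to it.

**Corollary 1.** *Fix any $s,\nu>0$ and $L\ge1$. Replace the last layer of the $L$-layer GCN by the sign mechanism with $t=\tau/\sqrt d$. For all sufficiently small $\tau>0$, the limiting accuracy strictly increases. For $L=1$, the best choice of $\tau$ gives*

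$$t^*=\frac{\mathcal S_{\rm noise}}{d}\cdot\frac{1+s^2}{2s\,\mathbb E|s+\xi|}\,\log\frac{\Phi(s)}{\Phi(-s)}.$$

**Remark 1.** The optimal intensity grows with the structure noise, as the analysis of Ma et al. suggests. It does not vanish as the feature noise grows: the factor multiplying $\mathcal S_{\rm noise}/d$ tends to $1$ as $s\to0$.

### 3.2 How Beneficial Can Graph Attention Be?

Put $m(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma\,\xi)$. Let $\gamma_*$ and $\gamma_{\rm lin}$ be the unique positive solutions of

$$\gamma_*=s^2+\nu^2m(\gamma_*),\qquad \gamma_{\rm lin}=s^2+\nu^2\frac{\gamma_{\rm lin}}{1+\gamma_{\rm lin}}.$$

Let $\beta_{2k}$ be the $k$-th Catalan number and $\beta_{2k+1}=0$. Set $\alpha_0=1$ and

$$\alpha_{l+1}=\Big(\nu+\frac1\nu\Big)\alpha_l-\frac{\beta_l}{\nu},\qquad R_l=\frac{s^2\alpha_l^2}{\beta_{2l}+s^2\alpha_{2l}},\qquad R_{\rm GCN}=\sup_{l\ge0}R_l.\tag{3}$$

The following lemma identifies these numbers as benchmarks.

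**Lemma 1.**

*(a) Every estimator $v=v(A,X)$ has $\mathbb E\operatorname{Acc}(v)\le\Phi(\sqrt{\gamma_*})+o(1)$ and $R(v)\le m(\gamma_*)+o_P(1)$.*

*(b) For every nonzero polynomial $h$, the linear filter $h(\sqrt dP)X$ has limiting accuracy at most $\Phi(\sqrt{\gamma_{\rm lin}})$ and limiting $R$ at most $\gamma_{\rm lin}/(1+\gamma_{\rm lin})$. Moreover, $R(P^lX)\to R_l$ in probability.*

*(c) For all $s,\nu>0$, we have $\gamma_{\rm lin}<\gamma_*$ and $R_{\rm GCN}\le\gamma_{\rm lin}/(1+\gamma_{\rm lin})<m(\gamma_*)$.*

Our main theorem says that attention closes the whole gap between (a) and (b).

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a critical GAT with GATv2 scores and $L=O(\log(1/\varepsilon))$ layers such that, w.h.p.,*

$$\operatorname{Acc}(X^L)\ge\Phi(\sqrt{\gamma_*})-\varepsilon,\qquad R(X^L)\ge m(\gamma_*)-\varepsilon.$$

*Its depth and profiles depend only on $(s,\nu,\varepsilon)$.*

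The obstacle is memory. Optimal message passing needs each node's input feature and earlier messages, while Eqn. (1) overwrites the only number that the node has. We spend two layers on each round of message passing. Before the round, a node holds one of finitely many levels. Its level is close to the message it should send, and also identifies a quantization of its history. The first layer adds a small multiple of the incoming messages to this level. The second reads off both the level and the displacement, and moves the node to its next level. Theorem 1 allows both steps to be carried out with nearly uniform coefficients. The proof is in Appendix F.

### 3.3 How Much Attention Is Necessary?

**Theorem 3.** *Every sequence of GATs with total intensity $T=o(d^{-1/2})$ satisfies*

$$R(X^L)\le R_{\rm GCN}+o_P(1).$$

*The scores and the depth $L$ may depend arbitrarily on $n$. If $L$ is fixed, then also $\operatorname{Acc}(X^L)\le\operatorname{Acc}(P^LX)+o_P(1)$. Both bounds remain true if the scores may depend on the whole graph and on the true labels.*

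For unbounded depth, a small perturbation need not leave the features close to those of the GCN. We show instead that they are trapped near the extreme eigenspaces of the convolution, where their correlation with the labels is limited.

#### 3.3.1 Discussions

Fix a budget $T$ for the total intensity, and optimize over all mechanisms and depths.

**Attention gives no gain when** $T\sqrt d\to0$. By Theorem 3, the best limiting value of $R$ is $R_{\rm GCN}$.

**Attention gives the largest possible gain when** $T\sqrt d\to\infty$. Letting $\varepsilon\to0$ slowly in Theorem 2, the accuracy tends to $\Phi(\sqrt{\gamma_*})$ and $R$ tends to $m(\gamma_*)$.

In this regime, therefore, the intensity decides whether attention can help, and the ordering of the two noises does not. For $\nu>1$ the gain even persists as $\mathcal F_{\rm noise}\to\infty$. In that limit $\gamma_{\rm lin}\to\nu^2-1$, while $\gamma_*$ tends to the strictly larger positive root of $\gamma=\nu^2m(\gamma)$.

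**Remark 2.** By Theorem 1, the standard deviation of the features at layer $l$ is $\Theta(d^{-l/2})$ in every critical GAT, including both the GCN and the networks of Theorem 2. Neither nearly uniform coefficients nor this rate of smoothing implies that a GAT classifies like a GCN.

### 3.4 Perfect Node Classification with Unrestricted Attention

We now drop Assumption 1 and all bounds on the network. Each layer is permutation equivariant and takes convex combinations. These turn out to be the only constraints.

**Theorem 4.** *Fix $n\ge2$. Let $(A,X)$ be any random featured graph on $n$ nodes that is almost surely connected and has almost surely distinct features. Let $f(A,X)\in\mathbb R^n$ be measurable and permutation equivariant. Then $f$ is a limit in probability of outputs of GATs of the form (1) if and only if, almost surely,*

$$\min_jX_j\le f_i(A,X)\le\max_jX_j\quad\text{for all }i.$$

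*The scores can be taken to be GATv2 scores.*

**Corollary 2.** *Consider the CSBM with $p,q=\Omega(\log^2n/n)$ and arbitrary $\mu,\sigma>0$, which may depend on $n$. GATs of the form (1) attain the optimal expected accuracy up to $o(1)$. They achieve perfect node classification whenever any classifier does.*

Unlike Theorem 2, these statements give no bound on the size of the network.

## 4 Conclusion

We have shown that attention coefficients alone suffice for Bayes-optimal node classification in the CSBM. When both noises matter, the critical total intensity is of order $d^{-1/2}$. Below this order attention cannot improve the output SNR of convolution, and above it attention is optimal.

The results concern what the networks can express. We do not show that training finds the optimal scores, and we do not estimate how their width and the constant in $T=O(d^{-1/2})$ depend on $\varepsilon$. The comparison is with linear convolutions, as in Ma et al. (2025). At unbounded depth, our lower bound is for the output SNR only. The best performance at a fixed value of $T\sqrt d$ remains open.

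## References

- N. Ayday, L. Yang, D. Ghoshdastidar. Gaussian process limit reveals structural benefits of graph transformers. arXiv:2603.17569, 2026.
- A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.
- M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab., 2015.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
- C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. ICML, 2024.
- S. Brody, U. Alon, E. Yahav. How attentive are graph attention networks? ICLR, 2022.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
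- Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685, 2015. Journal version in Information and Inference, 2017.
- Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. NeurIPS, 2018.
- O. Duranthon, L. Zdeborová. Statistical physics analysis of graph neural networks: Approaching optimality in the contextual stochastic block model. arXiv:2503.01361, 2025.
- K. Fountoulakis, A. Levi, S. Yang, A. Baranwal, A. Jagannath. Graph attention retrospective. JMLR, 2023.
- A. Javaloy, P. Sánchez-Martín, A. Levi, I. Valera. Learnable graph convolutional attention networks. ICLR, 2023.
- S. Laha, S. Liu, M. Austern. Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239, 2026.
- J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. Ann. Statist., 2015.
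- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks, 1993.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- Z. Ma, H. Wu, Y. Zhang, Q. Zhang, C. Gao. Gating and learnable temperature for graph attention mechanisms. arXiv:2605.29803, 2026.
- Z. Ma, Q. Zhang, B. Zhou, Y. Zhang, S. Hu, Z. Wang. Graph attention is not always beneficial: A theoretical analysis of graph attention mechanisms via contextual stochastic block models. ICML, 2025. arXiv:2412.15496.
- E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Relat. Fields, 2015.
- E. Mossel, J. Xu. Local algorithms for block models with side information. ITCS, 2016.
- S. Park, C. Yun, J. Lee, J. Shin. Minimum width for universal approximation. ICLR, 2021.
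- P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, Y. Bengio. Graph attention networks. ICLR, 2018.
- R. Wang, A. Baranwal, K. Fountoulakis. Analysis of corrected graph convolutions. NeurIPS, 2024.
- R. Wei, H. Yin, J. Jia, A. Benson, P. Li. Understanding non-linearity in graph neural networks from the Bayesian-inference perspective. NeurIPS, 2022.
- X. Wu, Z. Chen, W. Wang, A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. ICLR, 2023a.
- X. Wu, A. Ajorlou, Z. Wu, A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. NeurIPS, 2023b.
- C. Yun, S. Bhojanapalli, A. Rawat, S. Reddi, S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

## A Outline of Appendices

Appendix B states four tools, which are proved in Appendix I. Appendices C and D prove Theorem 1 and Corollary 1. Appendix E proves Lemma 1. Appendices F, G and H prove Theorems 2, 3 and 4, and Appendix H also proves Corollary 2.

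## B Preliminaries for Proofs

Let $\delta(v,w)$ be the infimum of all $\eta$ such that $\|v-w\|\le\eta$ w.h.p., along every sequence $d(n)$ allowed by Assumption 1. It satisfies the triangle inequality. Put $J=\mathbf 1\mathbf 1^\top/n$.

**Lemma 2.** *W.h.p., $|\mathcal N_i|=(1+o(1))d$ uniformly in $i$, $\|P-J\|_{\rm op}=o(1)$, and $\|B\|_{\rm op}\le C$, where $C$ depends only on $\nu$. If $\|v\|=O_P(1)$ and $\sqrt d\,\bar v=o_P(1)$, then $\sqrt dPv\approx d^{-1/2}Av\approx Bv$.*

The *tree model* is a Galton–Watson tree with root $o$ and Poisson$(d)$ offspring. The root label is uniform. Each child independently keeps its parent's label with probability $(1+\nu/\sqrt d)/2$. Features are drawn as in the CSBM.

A vector $v$ is *local* if, for some fixed radius, $v_i$ is a function of the rooted ball around $i$ with its labels and features. The function may depend on $n$, and must be bounded by a fixed power of $d+|\text{ball}|+\max_{j\in\text{ball}}|X_j|$. We write $v_o$ for its value at the root of the tree model. A local vector is *odd* if it changes sign when all labels and features change sign.

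**Lemma 3.** *If $v$ is local, then $\bar v=\mathbb Ev_o+O_P(n^{-1/5})$. If $v$ is also odd, then $\sqrt d\,\bar v=o_P(1)$.*

**Lemma 4.** *For $0\le k\le K$, let $f_k(z_0,\dots,z_k)$ be odd and $C^2$, with bounded first and second derivatives. Define*

$$Z_0=sY+\xi,\qquad Z_{k+1}=\nu\,\mathbb E[Yf_k(Z)]\,Y+G_{k+1},$$

*where $(G_k)$ is centered Gaussian, independent of $(Y,Z_0)$, and $\mathbb E[G_{k+1}G_{l+1}]=\mathbb E[f_k(Z)f_l(Z)]$. There are vectors $z^0=X,z^1,\dots,z^{K+1}$ such that $(y,z^0,\dots,z^{K+1})\Rightarrow(Y,Z_0,\dots,Z_{K+1})$ and*

$$Bf_k(z)\approx z^{k+1}+\sum_{l=1}^k\mathbb E[\partial_lf_k(Z)]\,f_{l-1}(z).\tag{4}$$

Let $\rho_0$ be the semicircle law on $[-2,2]$, whose moments are the $\beta_l$. Put $\theta=\nu+1/\nu$ and

$$\rho_\nu(dw)=\frac{\rho_0(dw)}{1+\nu^2-\nu w}+(1-\nu^{-2})_+\operatorname{Dirac}_\theta(dw),\qquad \omega=\rho_0+s^2\rho_\nu .$$

**Lemma 5.** *The measure $\rho_\nu$ is a probability measure. Its moments are the $\alpha_l$, and they are positive. For every polynomial $h$, we have $h(\sqrt dP)X\approx h(B)X$. Jointly over finitely many $h$, $(y,h(B)X)\Rightarrow(Y,V_h)$, where the variables $YV_h$ are jointly Gaussian and independent of $Y$, and*

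$$\mathbb E[YV_h]=s\int h\,d\rho_\nu,\qquad \mathbb E[V_hV_{\tilde h}]=\int h\tilde h\,d\omega.$$

## C Proof of Theorem 1

### C.1 The recursion is nondegenerate

Take independent standard Gaussians $\xi_0=\xi,\xi_1,\dots$. Construct $G_1,G_2,\dots$ from $\xi_1,\xi_2,\dots$ by Cholesky factorization. We claim that

$$F_l=\kappa_l\xi_l+(\text{a function of }Y,\xi_0,\dots,\xi_{l-1}),\qquad\kappa_l\ge1.\tag{5}$$

This holds for $l=0$. The coefficient $\kappa_{l+1}$ of $\xi_{l+1}$ in $G_{l+1}$ is the $L^2$ distance from $F_l$ to the span of $F_0,\dots,F_{l-1}$. By (5), this distance is at least $\kappa_l$. No other term of $F_{l+1}$ involves $\xi_{l+1}$, so the claim follows by induction.

Hence the covariance matrices are nonsingular and each $F_l$ has a density. If $F_l$ is symmetric, then $g_l$ is odd. By induction, $F_l$ changes sign with $(Y,\xi_0,\dots,\xi_l)$, and so is symmetric. Finally, $g_l$ is bounded, and it is continuous almost everywhere by Fubini's theorem and dominated convergence.

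### C.2 One layer

Suppose that $x^l\Rightarrow F_l$, and drop the index $l$. The vector $x$ is local. It is odd because the profiles are even. Lemmas 2 and 3 give $\sqrt dPx\approx Bx$, and in particular $Px\approx0$.

Put $\psi_{ij}=\psi(x_i,x_j)$ and $\psi_i=\sum_jP_{ij}\psi_{ij}$. Since $\psi$ is bounded,

$$c_{ij}=P_{ij}\big(1+d^{-1/2}(\psi_{ij}-\psi_i)+O(d^{-1})\big).$$

Therefore

$$x^{l+1}_i=\sqrt d(Px)_i+\sum_jP_{ij}\psi_{ij}x_j-\psi_i(Px)_i+O(d^{-1/2})(P|x|)_i .$$

The last two terms are $\approx0$. We show that the second is $\approx g(x)$.

First let $\psi(a,b)=\mathbf 1_I(a)\mathbf 1_{I'}(b)$ for intervals $I,I'$. The term is then the nodewise product $\mathbf 1_I(x)\cdot P(x\mathbf 1_{I'}(x))$. As $\|P-J\|_{\rm op}=o(1)$, this is $\approx\mathbf 1_I(x)\,\mathbb E[F\mathbf 1_{I'}(F)]$, as required. The same holds for finite linear combinations of such functions, which we call step functions. It also holds with $|x_j|$ and $|F|$ in place of the factors $x_j$ and $F$.

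Now let $\psi$ be a profile with $|\psi|\le M$, let $F'$ be an independent copy of $F$, and fix $\eta>0$. The function $\psi$ is Riemann integrable on every square, and $F$ has a density. So there are step functions $\psi^-\le\psi\le\psi^+$, bounded by $M$, such that $\Delta=\psi^+-\psi^-$ has $\mathbb E\Delta(F,F')\le\eta$. Replacing $\psi$ by $\psi^-$ changes the second term at node $i$ by at most $\sum_jP_{ij}\Delta(x_i,x_j)|x_j|$. This vector is $\approx h(x)$, where $h(a)=\mathbb E[\Delta(a,F)|F|]$. The replacement changes $g$ by at most $h$. By Cauchy–Schwarz, $\mathbb Eh(F)^2\le2M\eta\,\mathbb EF^2$. Letting $\eta\to0$ gives

$$x^{l+1}\approx Bx^l+g_l(x^l).\tag{6}$$

### C.3 The limit law

First take smooth, odd, compactly supported functions $\tilde g_l$. Define $u^0=X$ and $u^{l+1}=Bu^l+\tilde g_l(u^l)$. Let $\tilde F_l$ solve (2) with $\tilde g_l$ in place of $g_l$, using the same $Y,\xi_0,\xi_1,\dots$. Apply Lemma 4 to the recursively defined functions

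$$f_0=z_0,\qquad f_{l+1}=z_{l+1}+\sum_{k=1}^l\mathbb E[\partial_kf_l(Z)]f_{k-1}+\tilde g_l(f_l).$$

Eqn. (4) and $\|B\|_{\rm op}\le C$ give $u^l\approx f_l(z)$ by induction. Gaussian integration by parts shows that the numbers $\mathbb E\,\partial_kf_l(Z)$ are the regression coefficients of $f_l(Z)$ on $G_1,\dots,G_l$. Hence $(y,u^0,\dots,u^L)\Rightarrow(Y,\tilde F_0,\dots,\tilde F_L)$.

We claim that $\tilde g_0,\dots,\tilde g_{l-1}$ can be chosen to make $\delta(u^k,x^k)$ and $\|\tilde F_k-F_k\|_2$ arbitrarily small for all $k\le l$. The claim implies the convergence in Theorem 1 up to layer $l$. It is trivial for $l=0$.

Assume it for $l$. Then (6) holds. Given $\eta>0$, choose $\tilde g_l$ with $\|\tilde g_l(F_l)-g_l(F_l)\|_2\le\eta$. Since $x^l\Rightarrow F_l$, we also have $\delta(\tilde g_l(x^l),g_l(x^l))\le\eta$. Keep this Lipschitz function fixed and let the errors at layers $k\le l$ tend to zero. By (6), $\limsup\delta(u^{l+1},x^{l+1})\le\eta$. Cholesky factors and regression coefficients are continuous at a nonsingular covariance matrix, so also $\limsup\|\tilde F_{l+1}-F_{l+1}\|_2\le\eta$. This proves the claim for $l+1$. ∎

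## D Proof of Corollary 1

Let $(U,V)$ be the limit of $(B^{L-1}X,B^LX)$. By Theorem 1, the rescaled output converges to $V+c\operatorname{sgn}(U)$, where $c=\tau\,\mathbb E|U|$. Condition on $Y=1$. By Lemma 5 and (5), $(U,V)$ is then a nondegenerate Gaussian pair. The limiting accuracy is

$$\mathbb P(V>-c,\,U>0)+\mathbb P(V>c,\,U<0).$$

Its derivative at $c=0$ is the density of $V$ at $0$ times $\mathbb E[\operatorname{sgn}U\mid V=0]$. This has the sign of $\mathbb E[U\mid V=0]$, which is the sign of

$$\begin{aligned}\mathbb EU\,\mathbb E[V^2]-\mathbb EV\,\mathbb E[UV]&=s\big[\alpha_{L-1}(\beta_{2L}+s^2\alpha_{2L})-s^2\alpha_L\alpha_{2L-1}\big]\\&\overset{(i)}=s\big[\alpha_{L-1}\beta_{2L}+s^2\alpha_{2L-1}\beta_{L-1}/\nu\big]>0,\end{aligned}$$

where $(i)$ uses $\alpha_{2L}=\theta\alpha_{2L-1}$ and $\theta\alpha_{L-1}-\alpha_L=\beta_{L-1}/\nu$ from (3).

For $L=1$, the variables $U\sim N(s,1)$ and $V\sim N(\nu s,1+s^2)$ are independent. The accuracy is

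$$\Phi(s)\,\Phi\Big(\frac{\nu s+c}{\sqrt{1+s^2}}\Big)+\Phi(-s)\,\Phi\Big(\frac{\nu s-c}{\sqrt{1+s^2}}\Big).$$

Its derivative is positive exactly when $\exp(2\nu sc/(1+s^2))<\Phi(s)/\Phi(-s)$. Solving for $c$ and using $\nu\sqrt d=d/\mathcal S_{\rm noise}$ gives $t^*$. ∎

## E Proof of Lemma 1

We use the standard identity $m(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\xi)$. We also use that $m$ is continuous, increasing and concave on $[0,\infty)$, with $m(0)=0$ (Deshpande et al., 2015, Section 3.2 and Appendix B.2).

The map $H(\gamma)=s^2+\nu^2m(\gamma)$ is thus bounded, increasing and concave, with $H(0)>0$. It has a unique fixed point $\gamma_*$, all its orbits converge to $\gamma_*$, and $H(\gamma)>\gamma$ exactly when $\gamma<\gamma_*$. Since $H$ lies above its chord on $[0,\gamma_*]$,

$$0\le\gamma_*-H(\gamma)\le(1-s^2/\gamma_*)(\gamma_*-\gamma)\qquad(0\le\gamma\le\gamma_*).\tag{7}$$

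### E.1 Part (a)

Fix $k$. In the tree model, let $M^-_o$ be the posterior mean of $y_o$ given the tree and the features up to depth $k$. Let $M^+_o$ be the posterior mean when the labels at depth $k+1$ are also given. Both are computed by

$$M_v=\tanh h_v,\qquad h_v=sX_v+\sum_{u\text{ child of }v}\operatorname{artanh}\big(\nu M_u/\sqrt d\big),$$

starting at depth $k+1$ from $M_u=0$ and $M_u=y_u$ respectively.

After multiplication by $y_v$, the sum is compound Poisson and independent of $y_vX_v$. Its mean is $\nu^2\mathbb E[y_uM_u]+o(1)$, its variance is $\nu^2\mathbb EM_u^2+o(1)$, and its higher cumulants vanish in the limit. By induction, $y_oh_o^\pm$ converges in law to $N(\gamma_k^\pm,\gamma_k^\pm)$, where

$$\gamma_0^-=s^2,\qquad\gamma_0^+=s^2+\nu^2,\qquad\gamma^\pm_{k+1}=H(\gamma^\pm_k).$$

By the tower property, $\mathbb E(M_o^+-M_o^-)^2\to\eta_k:=m(\gamma_k^+)-m(\gamma_k^-)$. Note that $\eta_k\to0$ as $k\to\infty$.

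Define $M_i^\pm$ on the graph in the same way, with value $0$ if the ball of radius $k+1$ is not a tree. Fix $i\ne j$, and reveal $(A,X)$ and all labels at distance more than $k$ from both nodes. W.h.p. the two balls of radius $k+1$ are disjoint trees of size $n^{o(1)}$, and the revealed labels have sum at most $n^{1/2+o(1)}$ in absolute value. The posterior of the hidden labels is then proportional to the product of the two tree posteriors and the factor

$$\exp\Big(\tfrac12\log\tfrac{1-p}{1-q}\sum_{\text{non-edges }uv}y_uy_v\Big).$$

The coefficient in the exponent has size $n^{-1+o(1)}$. The sum varies by at most $n^{1/2+o(1)}$ with the hidden labels. So the conditional law of $(y_i,y_j)$ is within $o_P(1)$ of the product law with means $M_i^+,M_j^+$.

Any classifier therefore labels $i$ correctly with probability at most $(1+\mathbb E|M_o^+|)/2+o(1)$, which tends to $\Phi(\sqrt{\gamma_k^+})$. Letting $k\to\infty$ proves the accuracy bound.

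For the bound on $R$, put $\Gamma_{ij}=\mathbb E[(y_i-M_i^-)(y_j-M_j^-)\mid A,X]$. Then $|\Gamma_{ij}|\le4$, and for $i\ne j$,

$$\mathbb E|\Gamma_{ij}|\le\mathbb E\big|(M_i^+-M_i^-)(M_j^+-M_j^-)\big|+o(1)\le\eta_k+o(1).$$

We may assume $\bar v=0$ and $\|v\|=1$. By Cauchy–Schwarz,

$$\mathbb E\langle y-M^-,v\rangle^2\le\mathbb E\Big(n^{-2}\sum_{i,j}\Gamma_{ij}^2\Big)^{1/2}\le2\sqrt{\eta_k}+o(1).$$

Also $|\langle M^-,v\rangle|\le\|M^-\|$, and $\|M^-\|^2\to m(\gamma_k^-)\le m(\gamma_*)$ by Lemma 3. Since $k$ is arbitrary and $\bar y\to0$, we get $R(v)\le m(\gamma_*)+o_P(1)$.

### E.2 Parts (b) and (c)

By Lemma 5, the limiting $R$ of the filter is $s^2(\int h\,d\rho_\nu)^2/\int h^2d\omega$. For $h(w)=w^l$ this is $R_l$. Put $D(w)=1+\nu^2-\nu w$. By Cauchy–Schwarz, the limit is at most

$$s^2\int\frac{d\rho_\nu}{d\omega}\,d\rho_\nu=\int\frac{s^2\,d\rho_0}{D(D+s^2)}+(1-\nu^{-2})_+=1-\int\frac{d\rho_0}{D+s^2}.$$

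By the formula for the Stieltjes transform of $\rho_0$, the reciprocal of the last integral is the larger root of $u+\nu^2/u=1+\nu^2+s^2$. That root is $1+\gamma_{\rm lin}$, which gives the bound on $R$. The accuracy bound follows because $YV_h$ is Gaussian.

Finally, $1-m(\gamma)$ is the least mean square error for estimating $Y$ from $\sqrt\gamma Y+\xi$. The best linear estimator has error $1/(1+\gamma)$. The posterior mean is not linear, so $m(\gamma)>\gamma/(1+\gamma)$ for $\gamma>0$. Hence $H(\gamma_{\rm lin})>\gamma_{\rm lin}$, and (c) follows. ∎

## F Proof of Theorem 2

Let $\mathcal R_l$ be the class of random vectors $v$ with the following property. For every $\eta>0$, some $l$-layer critical GAT with GATv2 profiles and some constant $\lambda>0$ satisfy $\delta(\lambda x^l,v)\le\eta$. This class is closed under limits in $\delta$, and $X\in\mathcal R_0$.

### F.1 One layer can produce any odd response

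**Lemma 6.** *Let $v\in\mathcal R_l$ and $\kappa\ge0$, and let $g$ be bounded, odd and Lipschitz. Then $g(v)+\kappa Bv\in\mathcal R_{l+1}$.*

*Proof.* Fix an $l$-layer network, with limit variable $F=F_l$. We first show that the responses of GATv2 profiles are dense among the odd functions in $L^2$ of the law of $F$.

For small $b_0>0$ we have $\mathbb E[F\sin(b_0F)]>0$. Since $F$ is symmetric, the profile $\cos(ua-b_0b)$ has response

$$a\mapsto\sin(ua)\,\mathbb E[F\sin(b_0F)].$$

The functions $\sin(ua)$, $u\in\mathbb R$, span a dense subspace of the odd functions. Indeed, an odd function orthogonal to all of them is the density of a finite signed measure with zero Fourier transform.

Next, $\cos$ is a pointwise limit of even, continuous, piecewise linear functions $\Lambda$ with finitely many pieces and $|\Lambda|\le1$. Linear combinations of functions $\Lambda(ua-b_0b)$ are GATv2 profiles, and their responses converge by dominated convergence. This proves density.

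Now let $\kappa>0$. By Theorem 1 and Lemma 2,

$$\delta\big(\kappa\lambda x^{l+1},\,g(v)+\kappa Bv\big)\le(\kappa C+\operatorname{Lip}g)\,\delta(\lambda x^l,v)+\big\|\kappa\lambda\,g_l(F_l)-g(\lambda F_l)\big\|_2 .$$

Choose the first $l$ layers and $\lambda$ to make the first term small. Then choose $\psi_l$ to make the second small. The case $\kappa=0$ follows by letting $\kappa\to0$. ∎

### F.2 Two layers simulate one round with memory

**Lemma 7.** *In the setting of Lemma 4, $\varphi(z^0,\dots,z^k)\in\mathcal R_{2k+1}$ for every $k\le K+1$ and every bounded, odd, Lipschitz function $\varphi$.*

*Proof.* For $k=0$, apply Lemma 6 with $v=X$ and $\kappa=0$. Assume the statement for $k$, and write $z=(z^0,\dots,z^k)$ and $Z=(Z_0,\dots,Z_k)$. By (4), any target at the next step satisfies

$$\varphi(z,z^{k+1})\approx\chi\big(z,Bf_k(z)\big),\qquad \chi(a,w):=\varphi\Big(a,\;w-\sum_{l=1}^k\mathbb E[\partial_lf_k(Z)]f_{l-1}(a)\Big).$$

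The function $\chi$ is bounded, odd and Lipschitz. Fix $\eta\in(0,1)$. Constants $C'$ below do not depend on $\eta$.

*Encoding.* Choose a finite product grid $\mathcal G=-\mathcal G$ in $\mathbb R^{k+1}$, with odd rounding map $a\mapsto[a]$. We require that $\|[Z]-Z\|_2\le\eta$ and that the cell boundaries have probability zero under the law of $Z$. By a small perturbation of $f_k$, choose an odd **injective** function $e:\mathcal G\to\mathbb R$ with $|e-f_k|\le\eta$ on $\mathcal G$. Put $v=e([z])$. Then

$$\delta(v,f_k(z))\le C'\eta.\tag{8}$$

The map $a\mapsto e([a])$ is bounded, odd, and almost everywhere continuous under the law of $Z$. It is an $L^2$ limit of bounded odd Lipschitz functions. Since $z\Rightarrow Z$, the induction hypothesis and closedness give $v\in\mathcal R_{2k+1}$.

*Aggregation.* Let $\Delta>0$ be the smallest gap between values of $e$, and put $\kappa=\eta\Delta/3$. By Lemma 6, with a function $g$ equal to the identity on the range of $e$, we have $v+\kappa Bv\in\mathcal R_{2k+2}$.

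*Decoding.* The intervals $[e(a)-\Delta/3,\,e(a)+\Delta/3]$, $a\in\mathcal G$, are disjoint. We can therefore define

$$g\big(e(a)+\kappa w\big)=\chi(a,w)\qquad(a\in\mathcal G,\ |w|\le1/\eta).$$

Extend $g$ linearly between these intervals and by constants beyond them. It is bounded, odd and Lipschitz. By Lemma 6, $g(v+\kappa Bv)\in\mathcal R_{2k+3}$.

This vector equals $\chi([z],Bv)$ at every node with $|(Bv)_i|\le1/\eta$. W.h.p. the other nodes form a fraction at most $\eta^2\|Bv\|^2\le C'\eta^2$, and $|g|\le\sup|\chi|$. Together with (8), the Lipschitz property of $\chi$ and $\|B\|_{\rm op}\le C$, this gives

$$\delta\big(g(v+\kappa Bv),\ \chi(z,Bf_k(z))\big)\le C'\eta.$$

Let $\eta\to0$ and use that $\mathcal R_{2k+3}$ is closed. ∎

### F.3 The optimal iteration

In Lemma 4, take $f_0=\tanh(sz_0)$ and $f_k=\tanh(sz_0+\nu z_k)$ for $k\ge1$. Put $\gamma_0=s^2$ and $\gamma_{k+1}=H(\gamma_k)$. We claim that $Yf_k(Z)$ has the law of $\tanh(\gamma_k+\sqrt{\gamma_k}\xi)$.

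This is clear for $k=0$. If it holds for $k$, then $\mathbb E[Yf_k]=\mathbb Ef_k^2=m(\gamma_k)$. So $Y(sZ_0+\nu Z_{k+1})$ is Gaussian, with mean and variance both equal to $s^2+\nu^2m(\gamma_k)=\gamma_{k+1}$. This proves the claim.

Consequently, in probability,

$$\operatorname{Acc}(f_K(z))\to\Phi(\sqrt{\gamma_K}),\qquad R(f_K(z))\to m(\gamma_K).$$

Both $\Phi(\sqrt\gamma)$ and $m(\gamma)$ are Lipschitz on $[s^2,\infty)$. By (7), some $K=O(\log(1/\varepsilon))$ brings both limits within $\varepsilon/2$ of their values at $\gamma_*$.

By Lemma 7, $f_K(z)\in\mathcal R_{2K+1}$. The variable $f_K(Z)$ has positive variance and no atom at zero. Hence, once $\delta(\lambda x^{2K+1},f_K(z))$ is small enough, the two vectors have values of $\operatorname{Acc}$ and $R$ within $\varepsilon/4$ of each other w.h.p. Both quantities are invariant under positive scaling. The theorem follows with $L=2K+1$. ∎

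## G Proof of Theorem 3

In this appendix, norms, projections and angles refer to $\ell^2(\pi)$, where $\pi$ is the probability vector with $\pi_i\propto|\mathcal N_i|$. By Lemma 2, this changes all norms by a factor $1+o(1)$. It changes $R(v)$ by $o(1)$ uniformly in $v$, because

$$1-R(v)=\frac{\min_{a,b}\|y-a\mathbf 1-bv\|^2}{\min_a\|y-a\mathbf 1\|^2}.$$

The matrix $P$ is a self-adjoint contraction. Let $\Pi$ be the projection onto the orthogonal complement of the constants, and put $Q=\sqrt dP\Pi$. The matrix $A+I$ differs from $\sqrt dB+I$ by a matrix of rank one. So the second singular value of $P$ is $O(d^{-1/2})$, and $\|Q\|_{\rm op}=O(1)$ w.h.p.

Write the attention matrix of layer $l$ as $P+E_l$. Then $E_l\mathbf 1=0$ and $|E_l|\le(e^{2t_l}-1)P$ entrywise. Thus $\|E_l\|_{\rm op}\le3t_l$ for large $n$. We use nothing else about the scores. The vectors $v^l=d^{l/2}\Pi X^l$ have $R(v^l)=R(X^l)$ and satisfy

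$$\|v^{l+1}-Qv^l\|\le\tau_l\|v^l\|,\qquad\tau_l:=3\sqrt d\,t_l,\qquad\sum_l\tau_l=o(1).\tag{9}$$

### G.1 Bounded depth

For fixed $l$, Eqn. (9) and Lemma 5 give $v^l\approx Q^lX\approx B^lX$. Hence $R(X^l)\to R_l$ in probability.

The prediction $\operatorname{sgn}(X^l)$ compares $v^l$ with one threshold, which may be random. The class-conditional distribution functions of $v^l$ converge uniformly to those of two Gaussians with equal variances and means $\pm s\alpha_l$. Since $\alpha_l>0$, the best threshold in the limit is zero. This gives the accuracy bound.

### G.2 All larger depths

The noise $X-sy$ is independent of $(A,y)$, so $\langle y,Q^k(X-sy)\rangle\to0$ in probability for each $k$. By Lemma 5, $\langle y,Q^ky\rangle\to\alpha_k$. The spectral measure of $y$ under $Q$ therefore converges weakly to $\rho_\nu$, in probability.

Let $w_*$ be the top of the support of $\omega$. It equals $\theta$ if $\nu>1$ and $2$ otherwise. Fix $\eta\in(0,1/4)$, and choose $r\in(1,w_*)$ with

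$$\rho_\nu(|w|\ge r)<(1-\nu^{-2})_++\eta.$$

Let $\mathcal V$ be the span of the eigenvectors of $Q$ with eigenvalues of modulus at least $r$. W.h.p. the projection $y_{\mathcal V}$ satisfies $\|y_{\mathcal V}\|^2\le(1-\nu^{-2})_++\eta$.

Write $\angle(v)$ for the angle between $v$ and $\mathcal V$. For fixed $k$,

$$\sin^2\angle(Q^kX)\le\frac{r^{2k}\|X\|^2}{\|Q^kX\|^2}\longrightarrow\frac{r^{2k}(1+s^2)}{\int w^{2k}d\omega}.$$

The right side tends to zero as $k\to\infty$, because $r<w_*$. We can thus fix $k$ such that $\angle(v^k)\le\eta$ w.h.p.

Suppose that $\angle(v^l)\le2\eta$. The operator $Q$ multiplies norms by at least $r$ on $\mathcal V$ and by at most $r$ on $\mathcal V^\perp$. Hence $\angle(Qv^l)\le\angle(v^l)$ and $\|Qv^l\|\ge\|v^l\|/2$. By (9),

$$\angle(v^{l+1})\le\angle(v^l)+\arcsin(2\tau_l)\le\angle(v^l)+4\tau_l.$$

Since $\sum_l\tau_l=o(1)$, induction gives $\angle(v^l)\le2\eta$ for all $l\ge k$ simultaneously. For these $l$,

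$$\sqrt{R(X^l)}\le\|y_{\mathcal V}\|+2\eta+o(1)\le\sqrt{(1-\nu^{-2})_++\eta}+2\eta+o(1).$$

It remains to check that $(1-\nu^{-2})_+\le R_{\rm GCN}$. For $\nu>1$ we have $\theta>2$, so $\alpha_l\sim(1-\nu^{-2})\theta^l$ and $R_l\to1-\nu^{-2}$. For $\nu\le1$ there is nothing to prove. Depths below $k$ are covered by Appendix G.1, and $\eta$ is arbitrary. ∎

## H Proof of Theorem 4

The condition is necessary because every layer takes convex combinations. We prove that it is sufficient.

### H.1 Reductions

Both $f$ and the networks are equivariant. We may therefore relabel the nodes at random and assume that the law of $(A,X)$ is exchangeable. By Lusin's theorem, $f$ agrees with a function continuous in $X$ outside an event of arbitrarily small probability. Average that function over node permutations, clip it to $[\min X,\max X]$, and move it slightly toward the midpoint of this interval. We may thus assume that $f$ is equivariant, continuous in $X$, and strictly between $\min X$ and $\max X$ for nonconstant $X$.

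It also suffices to construct Borel weights $w_l\ge0$, with $w_l(a,a)>0$, in place of $e^{\Psi_l}$. Indeed, apply Lusin's theorem to the laws of the pairs $(X_i^l,X_j^l)$. It gives continuous nonnegative weights with the same output outside an event of small probability. Adding a small constant makes them positive, and changes the output little by continuity. Their logarithms are locally uniform limits of GATv2 scores, since one-hidden-layer LeakyReLU networks are dense in the continuous functions on every compact set (Leshno et al., 1993).

### H.2 Rounding

Take a translate of $h\mathbb Z$ that almost surely contains no feature. For small $h$, with probability close to one, the features lie in $[-1/h,1/h]$ and are more than $3h$ apart. We work on this event. Define $X^\circ$ by rounding $X_i$ up to the grid if it is the minimum over $\mathcal N_i$, and down otherwise. As $h\to0$, $f(A,X^\circ)\to f(A,X)$ in probability.

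Let $r(a)$ be the distance from $a$ down to the grid. Use the weights

$$w(a,a)=1,\qquad w(a,b)=\frac{r(a)}{n(a-b)}\ \text{ if }b<a-h,\qquad w(a,b)=0\ \text{ otherwise}.$$

The total weight at a node lies in $[1,2]$. So a node with a lower neighbor moves down by an amount between $r(a)/(2n)$ and $r(a)(n-1)/n$. Every node stays in its grid cell, and local minima do not move.

Repeat this layer until $r\le\eta$ at all nodes other than the local minima. For small $\eta$, with probability close to one, the local minima have $r>\eta$. Now repeat the mirror-image layer, applied only to values with $r>\eta$. Each local minimum has a higher neighbor, so it converges up to the grid. For fixed $h$, finitely many layers therefore bring $X$ arbitrarily close to $X^\circ$, outside a further event of arbitrarily small probability.

The pair $(A,X^\circ)$ ranges over finitely many connected graphs with distinct node values. Take one from each isomorphism class. Call these the *configurations*, and call their nodes *sites*. It remains to find layers with continuous scores that bring every configuration close to its target $f$. Continuity then absorbs the rounding error. Only finitely many values of each score matter, so a continuous extension always exists.

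### H.3 Separating the sites

Put $w(a,a)=1$. For distinct current values $a,b$, treat $w(a,b)$ as a small positive variable. A site with value $a$, whose neighbors have the set of values $S$, receives

$$\frac{a+\sum_{b\in S}w(a,b)\,b}{1+\sum_{b\in S}w(a,b)}.$$

This rational function depends on exactly the variables $w(a,b)$ with $b\in S$, and $S$ is nonempty. Different pairs $(a,S)$ thus give different functions. For generic weights, the new value determines $(a,S)$. In particular, values within a configuration remain distinct.

After $n$ such layers, a site's value determines its own initial value, all initial values in its configuration, and their adjacencies. So all sites have different values. If the weights are small enough, the targets still lie between the minimum and maximum of their configuration.

### H.4 Steering

Consider one configuration, and allow arbitrary stochastic matrices whose row $i$ is supported on $\mathcal N_i$. Swaps along the edges of a spanning tree realize every permutation of the values.

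If the tree has at least three nodes, choose a leaf and move the minimum and the maximum off it. If the leaf's target is above its current value, bring the maximum to its parent. Otherwise bring the minimum. The leaf then reaches its target by a convex combination with its parent. Freeze it and continue with the remaining tree, which still holds both extreme values. The last two nodes are adjacent and hold these values, so they reach their targets in one step. Pad with identity matrices so that all configurations use the same number of steps.

Perturb these matrices slightly, one layer at a time, so that row $i$ is positive on $\mathcal N_i$ and all sites keep different values. This is possible because each site's new value can be varied independently over an interval. As the sites have different values, a single score per layer realizes the chosen matrices in all configurations. The output is as close to the targets as we wish. ∎

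### H.5 Proof of Corollary 2

W.h.p. the graph is connected and features of both signs occur. The features are almost surely distinct. For either criterion, an optimal classifier can be chosen equivariant, by breaking ties using the order of the features. Let $f_i=\max X$ where this classifier predicts $+1$, and $f_i=\min X$ elsewhere. For each $n$, apply Theorem 4 conditionally on the event above. Since $f_i\ne0$, a close enough approximation has the same signs as $f$ with conditional probability at least $1-1/n$. ∎

## I Additional Proofs of Lemmas

**Proof of Lemma 2.** Each degree is Binomial$(n-1,d/n)$, so the first claim follows from the Chernoff and union bounds.

We use Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $d'/n$, where $d'\ge\log n$, then $\|A-\mathbb EA\|_{\rm op}\le C_0\sqrt{d'}$ w.h.p., for an absolute constant $C_0$. Apply it given $y$, with $d'=2d$. Since

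$$\mathbb E[A\mid y]=dJ+\nu\sqrt d\,yy^\top/n-pI,$$

we get $\|B\|_{\rm op}\le C$. The remaining claims follow from $d^{-1/2}A=B+\sqrt dJ$ and

$$P=\operatorname{diag}(d/|\mathcal N_i|)\,\big(J+d^{-1/2}B+d^{-1}I\big).\qquad∎$$

**Proof of Lemma 3.** Let $r$ be the radius. Set the local function to zero if the ball has more than $(3d)^{r+1}$ nodes or a feature larger than $\log n$ in absolute value. W.h.p. this changes no entry on the graph. On the tree it occurs with probability $n^{-\omega(1)}$, because $d=\Omega(\log^2n)$. Since $\mathbb Ev_o^2\le d^{O(1)}$, it changes $\mathbb Ev_o$ by $n^{-\omega(1)}$. The truncated function is bounded by $n^{o(1)}$.

Explore the balls around two given nodes breadth first, as in Mossel et al. (2015). Outside an event of probability $n^{-\omega(1)}$, both classes have size $n/2\pm n^{1/2+o(1)}$ and only $n^{o(1)}$ nodes are explored. At each step, the numbers of new neighbors in the two classes are independent binomials. They are within total variation $n^{-1/2+o(1)}$ of Poisson$(np/2)$ and Poisson$(nq/2)$. An extra edge among the explored nodes has probability at most $n^{-1+o(1)}$.

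The two balls can thus be coupled to independent copies of the tree model, with failure probability at most $n^{-1/2+o(1)}$. The truncated average has mean $\mathbb Ev_o\pm n^{-1/2+o(1)}$ and variance at most $n^{-1/2+o(1)}$. Chebyshev's inequality proves the first claim. If $v$ is odd, then $\mathbb Ev_o=0$ by symmetry, and the second claim follows from $d=n^{o(1)}$. ∎

**Proof of Lemma 4.** On directed edges, define

$$z^0_{i\to j}=X_i,\qquad z^{k+1}_{i\to j}=d^{-1/2}\sum_{u\sim i,\ u\ne j}f_k(z_{u\to i}).$$

Define $z_i^{k+1}$ by the same sum over all neighbors $u$. These vectors are local and odd.

Consider the tree model. For the children $u$ of the root, the vectors $y_uz_{u\to o}$ are independent copies of $y_oz_o$. They are independent of the signs $y_oy_u$, which have mean $\nu/\sqrt d$. By oddness,

$$y_oz_o^{k+1}=d^{-1/2}\sum_u(y_oy_u)\,f_k(y_uz_{u\to o}).$$

Jointly in $k$, this is a compound Poisson vector, independent of $(y_o,X_o)$. Its means are $\nu\,\mathbb E[y_of_k(z_o)]$ and its covariances are $\mathbb E[f_k(z_o)f_l(z_o)]$. Its higher cumulants are $O(d^{-1/2})$ as long as the earlier coordinates have bounded moments. By induction on $k$, all moments are bounded and $(y_o,z_o)$ converges in law to $(Y,Z)$. Lemma 3, applied to continuous test functions of quadratic growth, gives $(y,z)\Rightarrow(Y,Z)$.

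For (4), note that for a child $u$ and $l\ge1$,

$$z_u^l=z^l_{u\to o}+d^{-1/2}f_{l-1}(z_{o\to u}),\qquad z^l_{o\to u}=z^l_o-d^{-1/2}f_{l-1}(z_{u\to o}).$$

Taylor's theorem gives

$$f_k(z_u)=f_k(z_{u\to o})+d^{-1/2}\sum_{l=1}^k\partial_lf_k(z_{u\to o})f_{l-1}(z_o)+O\Big(\frac{1+|z_o|^2+|z_{u\to o}|^2}{d}\Big).$$

Sum over $u$ and divide by $\sqrt d$. The first term becomes $z_o^{k+1}$, and the remainder is $O(d^{-1/2})$ in $L^2$. The compound Poisson average $d^{-1}\sum_u\partial_lf_k(z_{u\to o})$ converges in $L^4$ to $\mathbb E\,\partial_lf_k(Z)$, since $\partial_lf_k$ is bounded, continuous and even.

Thus the squared difference between $d^{-1/2}Af_k(z)$ and the right side of (4) is a local vector whose expectation at the root is $o(1)$. By Lemma 3, the two vectors are $\approx$ equal. Lemmas 2 and 3 allow us to replace $d^{-1/2}A$ by $B$. ∎

**Proof of Lemma 5.** Let $U_0=1$, $U_1=w$ and $U_{k+1}=wU_k-U_{k-1}$. These Chebyshev polynomials are orthonormal for $\rho_0$. They satisfy $U_{k+1}U_{l+1}=U_kU_l+U_{k+l+2}$, and $\sum_ka^kU_k(w)=(1+a^2-aw)^{-1}$ for $|a|<1$ and $|w|\le2$.

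We claim that $\int U_k\,d\rho_\nu=\nu^k$. For $\nu<1$ this follows from the generating function, and for $\nu=1$ by dominated convergence. For $\nu>1$, the continuous part contributes $\nu^{-k-2}$, and the atom contributes $(1-\nu^{-2})U_k(\theta)=\nu^k-\nu^{-k-2}$. This proves the claim.

So $\rho_\nu$ has mass one. Its moments are positive, because $w^l$ is a nonnegative combination of the $U_k$. The identity $(\theta-w)\rho_\nu(dw)=\rho_0(dw)/\nu$ gives the recursion in (3).

The vectors $(\sqrt dP)^lX$ are local and odd. By Lemmas 2 and 3 and induction, $(\sqrt dP)^lX\approx B^lX$.

Now take $f_k=z_k$ in Lemma 4. Eqn. (4) gives $z^k\approx U_k(B)X$. The variables $YZ_k$ are jointly Gaussian and independent of $Y$, with

$$\mathbb E[YZ_k]=s\nu^k,\qquad\mathbb E[Z_0Z_l]=\mathbf 1\{l=0\}+s^2\nu^l,\qquad\mathbb E[Z_{k+1}Z_{l+1}]=\mathbb E[Z_kZ_l]+s^2\nu^{k+l+2}.$$

The integrals $s\int U_k\,d\rho_\nu$ and $\int U_kU_l\,d\omega$ satisfy the same equations. The lemma follows by linearity. ∎
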